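# N-term Wiener Chaos Approximation for Elliptic PDEs with Lognormal Diffusion Tensors: Fixed versus Random Principal Axes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a diffusion equation in a bounded Lipschitz domain of $\mathbb R^d$, with a nonzero source $f\in L^2$, whose coefficient is the matrix exponential of a Gaussian random field. The field takes values in a linear space $\mathfrak g$ of symmetric matrices which contains the identity.

For $d=2,3$ and independent Matérn components of smoothness $\alpha>1$ we prove a dichotomy. If the matrices in $\mathfrak g$ commute, then in suitable Gaussian coordinates the best $N$-term Wiener chaos approximations converge in mean square at every rate $N^{-s}$, $s<\alpha/d$. If they do not commute, the error is at least $\exp(-C(\log\log N)^2)$ for large $N$, in every Gaussian series representation of the field and for every positive variance. The Karhunen–Loève representation attains this bound up to the value of $C$.

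The lower bound already holds for each scalar output $\int f^*u$ with $f^*\in L^2$ and $ff^*\not\equiv0$. It extends to sparse grid approximations on downward closed index sets. When $\mathfrak g$ consists of all symmetric matrices, it holds in every dimension $d\ge2$.

## 1 Introduction

Sparse Wiener polynomial chaos expansions are used for PDEs with Gaussian inputs because they can converge at algebraic rates despite the presence of infinitely many random variables. For the scalar coefficient $\exp(\sum_jy_j\psi_j)$, Hoang and Schwab [9] proved the best $N$-term rate $N^{-(1/p-1/2)}$ when $(j\|\psi_j\|_\infty)_j\in\ell^p$, $p\le1$. Their aim was to show that adaptive chaos expansions can converge faster than Monte Carlo sampling. Bachmayr, Cohen, DeVore and Migliorati [1] weakened the assumption and took the supports of the $\psi_j$ into account. With the wavelet representations of [2], this gives all rates below $\alpha/d$ for Matérn fields of smoothness $\alpha$. The theory now covers general solution maps which are holomorphic, with suitable growth, on complex strips [7, 12].

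The medium in [9, 1, 2] is isotropic. Permeabilities and conductivities are in general tensors, and the corresponding lognormal model is the exponential of a Gaussian field of symmetric matrices (see [14, 15] and the references there). Anisotropic diffusion has been analyzed for bounded parameters in [8], and sparsity has been proved for a matrix depending quadratically on a Gaussian field in [6]. Neither work covers the matrix exponential.

The purpose of the present paper is to determine for which lognormal tensors algebraic rates hold. Let $\mathfrak g\ni I$ be the space of matrices in which the Gaussian field takes its values. For $d=2,3$, a nonzero source in $L^2$ and Matérn components with $\alpha>1$, we show that an algebraic rate holds in some Gaussian coordinates if and only if $\mathfrak g$ is commutative, that is, the principal axes can be chosen deterministic. Otherwise the best $N$-term error, optimized over all series representations of the field, lies for large $N$ between
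$$
\exp\big(-C\sigma^{-2}(\log\log N)^2\big)\quad\text{and}\quad\exp\big(-c\,\sigma^{-2}(\log\log N)^2\big),
$$
where $\sigma$ is the amplitude of the field. No finite Matérn smoothness restores an algebraic rate, although the equation is linear and coercive and its solution is analytic in the field. The commutative case is an adaptation of [1, 2]. The new result is the noncommutative case.

The reason for the lower bound is the following. When the anisotropy is large, flux travels along the integral curves of the leading eigenvector. The second derivative of an output with respect to the coefficient then detects, with high precision, whether two points lie on the same curve. In any Gaussian coordinates, resampling a very small fraction of the variables moves these curves by more than this precision. A sum of functions of few variables cannot be so sensitive.

The limit of strong anisotropy is classical (see, e.g., [5]). Resampling comes from the theory of noise sensitivity [3], and its combination with extremal polynomials is in the spirit of [13]. Resampling is used in [16, Theorem 31] to bound from below the number of Hermite terms, in every orthonormal coordinate system, for maps solving the binary perceptron problem.

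The paper is structured as follows. Section 2 specifies the problem and Section 3 bounds the parametric derivatives. Section 4 treats the limit of strong anisotropy and Section 5 the effect of resampling. The main results, Theorems 6.2 and 6.3, are proved in Section 6.

Throughout, $\mathcal F$ is the set of finitely supported multiindices, $|\nu|=\sum_j\nu_j$, and $|\nu|_0$ is the number of nonzero entries of $\nu$. For vectors, sequences and matrices, $|\cdot|$ is the Euclidean, $\ell^2$ and operator norm. We write $x=(x_1,x')$. Generic constants $c,C>0$ may depend on the data and on the law of the field, but never on its series representation.

## 2 Problem Formulation

### 2.1 Model elliptic PDE with a lognormal diffusion tensor

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, $V=H^1_0(D)$ and $f,f^*\in L^2(D)$. Let $\mathfrak g$ be a linear subspace of the real symmetric matrices $\mathrm{Sym}(d)$ with $I\in\mathfrak g$. We consider the weak solution $u\in V$ of
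$$
-\nabla\cdot(A\nabla u)=f\ \text{ in }D,\qquad A=a_*I+a_0\exp(\sigma G),\tag{2.1}
$$
and the output $J=\int_Df^*u\,dx$. Here $\sigma>0$, the functions $a_*,a_0\in L^\infty(D)$ satisfy $a_*\ge0$ and $a_0\ge\check a_0>0$, and $G$ is a $\mathfrak g$-valued Gaussian field.

Let $Q$ be a closed ball containing $\overline D$ in its interior. For $0<\eta<1$, let $X$ be the closure of the smooth functions in $C^{1,\eta}(Q;\mathfrak g)$.

**Assumption 2.1** *For some $\eta\in(0,1)$, $G$ is a centered Gaussian random element of $X$. Its Cameron–Martin space $\mathcal H$ contains $C^n(Q;\mathfrak g)$ for some $n\in\mathbb N$.*

This assumption is in force throughout. By the closed graph theorem, $\|k\|_{\mathcal H}\le C\|k\|_{C^n}$.

We call $G$ a *Matérn field of smoothness $\alpha$* if its components in some basis of $\mathfrak g$ are independent copies of a scalar Matérn field of smoothness $\alpha$. Then $\mathcal H=H^{\alpha+d/2}(Q;\mathfrak g)$, and Assumption 2.1 holds for every $\alpha>1$.

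### 2.2 Gaussian coordinates

A *representation* of $G$ is a Parseval frame $(\psi_j)_{j\ge1}$ of $\mathcal H$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$. The representations are exactly the sequences for which
$$
G(y)=\sum_{j\ge1}y_j\psi_j
$$
converges in $X$ for $\gamma$-a.e. $y$ and has the law of $G$ [11]. They include Karhunen–Loève, wavelet and redundant expansions.

The set $\Gamma$ on which the series converges is a linear space containing $\ell^2$. With $h(k)=(\langle k,\psi_j\rangle_{\mathcal H})_j$ we have
$$
\|G(h)\|_X\le C|h|\quad(h\in\ell^2),\qquad G(h(k))=k,\qquad|h(k)|\le C\|k\|_{C^n}.\tag{2.2}
$$

Let $(H_\nu)_{\nu\in\mathcal F}$ be the orthonormal tensorized Hermite polynomials. For a square integrable function $v=\sum v_\nu H_\nu$ with values in $\mathbb R$ or $V$, put
$$
E_N(v)^2=\inf_{\#\Lambda\le N}\sum_{\nu\notin\Lambda}\|v_\nu\|^2,\qquad
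\delta_m(v)^2=\sum_{|\nu|_0>m}\|v_\nu\|^2 .
$$
Thus $E_N$ is the best $N$-term error. The ANOVA truncation error $\delta_m$ is the distance to the closed span of all square integrable functions of at most $m$ of the variables. Both depend on the representation.

### 2.3 Random principal axes

A *chord* is a connected component of the intersection of $D$ with a line. The lower bounds use the following condition.

**Assumption 2.2** *There are a unit vector $e$ and matrices $G_0,G_1\in\mathfrak g$ such that*

*(a) the largest eigenvalue of $G_0$ is simple, with eigenvector $e$;*

*(b) $G_1e$ is not a multiple of $e$;*

*(c) for a set of positive measure of lines parallel to $e$, the line contains a chord $\omega$ such that both $f$ and $f^*$ are nonzero in $L^2(\omega)$.*

**Lemma 2.3** *Assumption 2.2 holds in each of the following cases:*

1. *$d\le3$, $\mathfrak g$ is not commutative, and $ff^*\not\equiv0$;*
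2. *$\mathfrak g=\mathrm{Sym}(d)$ and $ff^*\not\equiv0$;*
3. *$\mathfrak g=\mathrm{Sym}(d)$, $D$ is convex, and $f,f^*$ are nonzero.*

*Proof.* If $ff^*\not\equiv0$, then (c) holds for every $e$. If $\mathfrak g=\mathrm{Sym}(d)$, then (a) and (b) can be met for every $e$, with $G_0=e\otimes e$. This settles case 2. In case 3 we take $e$ in the direction from a density point of $\{f\ne0\}$ to a different density point of $\{f^*\ne0\}$.

In case 1, suppose that (a) and (b) cannot be met. As $\mathfrak g=-\mathfrak g$, an eigenvector belonging to a simple largest or smallest eigenvalue of an element of $\mathfrak g$ is then a common eigenvector of $\mathfrak g$. Since $d\le3$, every nonscalar element provides such a vector $e$. For $d=2$ this makes $\mathfrak g$ commutative.

For $d=3$, $\mathfrak g$ leaves $e^\perp$ invariant. By noncommutativity, some element has two distinct eigenvalues on $e^\perp$. One of these is a simple largest or smallest eigenvalue on $\mathbb R^3$. This gives a second common eigenvector orthogonal to $e$, so $\mathfrak g$ is diagonal in a fixed basis, a contradiction. $\square$

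## 3 Regularity of the parametric solution

We write $D^ku=(\partial_{j_1}\cdots\partial_{j_k}u)_{j_1,\dots,j_k}$ for the tensor of derivatives in $y$, with the Hilbert–Schmidt norm. Gaussian integration by parts gives
$$
\frac{\mathbb E\|\partial^\mu u\|_V^2}{\mu!}=\sum_\nu\binom\nu\mu\|u_\nu\|_V^2,\qquad
\mathbb E\|D^ku\|^2=\sum_{|\nu|\ge k}\frac{|\nu|!}{(|\nu|-k)!}\|u_\nu\|_V^2.\tag{3.1}
$$

**Proposition 3.1** *All moments of $\|u\|_V$ and all the quantities $\mathbb E\|D^ku\|^2$ are bounded independently of the representation. There is $C_1$, depending only on the law of $G$, such that $\mathbb E\|D^ku\|^2\le\exp(C_1\sigma^2k^2)$ for all sufficiently large $k$.*

*Proof.* Let $U(g)$ be the solution of (2.1) with $\sigma G$ replaced by a real symmetric field $g$. For a complex matrix field $z$ with $\|z\|_\infty\le\frac14e^{-2\|g\|_\infty}$,
$$
|e^{g+z}-e^g|\le|z|e^{|g|+|z|}\le\tfrac12e^{-\|g\|_\infty}.
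$$
By the Lax–Milgram lemma, $U$ is holomorphic on this ball about $g$ and bounded there by $Ce^{\|g\|_\infty}$. Cauchy's estimate on a polydisc bounds the multilinear norm of its $k$-th derivative:
$$
\|U^{(k)}(g)\|\le C(4k)^ke^{(2k+1)\|g\|_\infty}.\tag{3.2}
$$
With independent copies $G^1,\dots,G^k$ of $G$,
$$
\|D^ku(y)\|^2=\mathbb E\,\big\|U^{(k)}(\sigma G(y))[\sigma G^1,\dots,\sigma G^k]\big\|_V^2\le C^k\|U^{(k)}(\sigma G(y))\|^2 .
$$
Gaussian concentration [4] gives $\mathbb Ee^{t\|G\|_\infty}\le e^{C'(t+t^2)}$ for $t\ge0$, with $C'$ depending only on the law of $G$. We take $t=(4k+2)\sigma$. $\square$

The radius of holomorphy in this proof shrinks with $g$. In the commutative case it does not, and the arguments of [1, 7] apply.

**Proposition 3.2** *Let $\mathfrak g$ be commutative and let $G$ be a Matérn field of smoothness $\alpha>1$. There is a representation in which $E_N(u)\le C_sN^{-s}$ for every $0<s<\alpha/d$.*

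*Proof.* By [2], a scalar Matérn field on $Q$ has a representation organized in levels $l\ge0$. Level $l$ has $O(2^{dl})$ functions, whose absolute values sum to $O(2^{-\alpha l})$ uniformly on $Q$. We use it for each component and enumerate by levels.

Fix $s<s'<\alpha/d$ and an integer $k>2s$. Put $\rho_j=cj^{s'}$, with $c$ so small that $\sigma\sqrt k\sum_j\rho_j|\psi_j|\le1$ on $Q$. All elements of $\mathfrak g$ are diagonal in one orthonormal basis. For finitely supported complex $z$ with $|z_j|\le\sqrt k\rho_j$, the diagonal entries of $\sigma G(z)$ have modulus at most $1$. Hence the entries of $\exp(\sigma G(y+z))$ have real part at least $\cos(1)e^{-1-\sigma\|G(y)\|_\infty}$, and $\|u(y+z)\|_V\le Ce^{\sigma\|G(y)\|_\infty}$.

Parseval's identity for power series yields
$$
\sum_\mu k^{|\mu|}\rho^{2\mu}(\mu!)^{-2}\,\mathbb E\|\partial^\mu u\|_V^2<\infty .
$$
If all $\mu_j\le k$, then $\mu!\le k^{|\mu|}$. So (3.1) gives
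$$
\sum_\nu w_\nu\|u_\nu\|_V^2<\infty,\qquad w_\nu=\prod_j\sum_{l\le k}\binom{\nu_j}l\rho_j^{2l}.
$$
For $\nu_j\ge1$ the $j$-th factor is at least $c\rho_j^2\nu_j^k$. Therefore $\sum_\nu w_\nu^{-1/(2s)}\le\prod_j(1+C\rho_j^{-1/s})<\infty$. Retaining the $N$ indices with the smallest weights gives the claim. $\square$

## 4 The limit of strong anisotropy

In Sections 4 and 5, Assumption 2.2 holds. We rotate coordinates so that $e=e_1$. After scaling $G_0$ and adding a multiple of $I$, we have $G_0e_1=e_1$, and all other eigenvalues of $G_0$ are at most $0$.

### 4.1 Field lines and the limit problem

There is $\varepsilon_0>0$ such that, for $E\in\mathfrak g$ with $|E|\le\varepsilon_0$, the largest eigenvalue $\mu(E)=1+E_{11}+O(|E|^2)$ of $G_0+E$ is simple. Its eigenvector $\beta(E)$, normalized by $\beta_1=1$, is analytic in $E$, and $\beta(0)=e_1$. Differentiating the eigenvalue equation shows that $\pi_0:=\beta'(0)[G_1]$ satisfies
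$$
(I-G_0)\pi_0=G_1e_1-(G_1)_{11}e_1=:k_0\ne0.\tag{4.1}
$$

For $g\in X$ and $r\ge1$, define
$$
A_r=e^{-r}a_*I+a_0\exp\big(r(G_0-I)+g\big),\qquad(v,w)_r=\int_DA_r\nabla v\cdot\nabla w .
$$
Functions may be complex valued. The form is bilinear, and $\|v\|_r^2=(v,\bar v)_r$. Let $u_r,u_r^*\in V$ be the solutions for this form with sources $f,f^*$.

Fix a smooth $\chi$ with $0\le\chi\le1$, compactly supported in the interior of $Q$ and equal to $1$ on $D$. If $\|g\|_X\le\varepsilon_0r$, put $b=\beta(\chi g/r)$ on $\mathbb R^d$. The spectral decomposition gives, on $D$,
$$
A_r=a_r\,b\otimes b+N_r,\qquad a_r=\frac{a_0\,e^{r(\mu(g/r)-1)}}{|b|^2},\qquad e^{-r}a_*I\le N_r\le Ce^{\|g\|_X-r}I.\tag{4.2}
$$
Moreover $\|b-e_1\|_{C^{1,\eta}}\le C\|g\|_X/r$.

Let $\Phi^g_t$ be the flow of $b$. It increases $x_1$ at unit speed. Let $Z_g(x)\in\mathbb R^{d-1}$ consist of the last $d-1$ components of $\Phi^g_{-x_1}(x)$. Then $b\cdot\nabla Z_g=0$. As $r\to\infty$, $Z_g(x)\to x'$ in $C^1(Q)$, uniformly for bounded $g$.

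**Lemma 4.1** *For all $g\in X$ and $r\ge1$, $\|u_r\|_r+\|u_r^*\|_r\le Ce^{C\|g\|_X}$.*

*Proof.* If $\|g\|_X>\varepsilon_0r$, then $A_r\ge\check a_0e^{-C\|g\|_X}I$, which suffices. Otherwise $a_r\ge ce^{-\|g\|_X}$. For real $v\in V$ and a constant $K$,
$$
\int(K+\operatorname{div}b)e^{Kx_1}v^2=-2\int e^{Kx_1}v\,b\cdot\nabla v .
$$
Taking $K$ large gives
$$
\|v\|_{L^2}\le C\|b\cdot\nabla v\|_{L^2},\tag{4.3}
$$
and the claim follows from (4.2). $\square$

Let $W$ be the space of $v\in L^2(\mathbb R^d)$ which vanish outside $D$ and satisfy $\partial_1v\in L^2(\mathbb R^d)$. As $D$ is Lipschitz, $C_c^\infty(D)$ is dense in $W$, by a partition of unity, inward translation and mollification.

Put $a_\infty=a_0e^{g_{11}}$. For $F_0,F_1\in L^2(D)$ there is a unique $v\in W$ with
$$
\int a_\infty\,\partial_1v\,\partial_1\psi=\int(F_0\psi+F_1\partial_1\psi)\qquad\forall\psi\in W.\tag{4.4}
$$
It is obtained by solving the one-dimensional Dirichlet problem on each chord parallel to $e_1$. Indeed, that function belongs to $W$ and satisfies (4.4) for $\psi\in C_c^\infty(D)$.

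The next lemma shows that the passage to (4.4) tolerates rapid oscillations, provided they are constant along the field lines.

**Lemma 4.2** *Let $r\to\infty$ along a sequence, let $g_r\to g$ in $X$, and form $A_r$ and $b$ from $g_r$. Let $\Xi=\exp(i\lambda_r\cdot Z_{g_r})$ with $\lambda_r\in\mathbb R^{d-1}$, $|\lambda_r|\le e^{r/4}$. Suppose that $v_r\in V$ satisfy, uniformly in $\psi\in V$,*
$$
(v_r,\psi)_r=\int\Xi\,(F_0\psi+F_1\,b\cdot\nabla\psi)+o(1)\|\psi\|_r .
$$
*Then $\bar\Xi\,b\cdot\nabla v_r\to\partial_1v$ in $L^2(D)$ and $\int N_r\nabla v_r\cdot\nabla\bar v_r\to0$, where $v$ solves (4.4).*

*Proof.* Taking $\psi=\bar v_r$ and using (4.3) bounds $\|v_r\|_r$. Extend $s_r=\bar\Xi v_r$ by zero. Both $s_r$ and $b\cdot\nabla s_r=\bar\Xi\,b\cdot\nabla v_r$ are bounded in $L^2$. Along a subsequence, $s_r\rightharpoonup s$. Since $b\to e_1$ in $C^1$,
$$
b\cdot\nabla s_r=\operatorname{div}(bs_r)-s_r\operatorname{div}b\rightharpoonup\partial_1s\quad\text{in }L^2(\mathbb R^d).
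$$
In particular $s\in W$.

We test with $\bar\Xi\psi$, where $\psi\in C_c^\infty(D)$. The contribution of $N_r$ tends to zero, because $e^{-r}|\nabla\Xi|^2\le Ce^{-r/2}$. Also $a_r\to a_\infty$ uniformly. Hence $s$ solves (4.4), and the whole sequence converges weakly to $v$. Finally,
$$
\int a_r|b\cdot\nabla s_r|^2+\int N_r\nabla v_r\cdot\nabla\bar v_r=\int(F_0\bar s_r+F_1\,b\cdot\nabla\bar s_r)+o(1)\longrightarrow\int a_\infty|\partial_1v|^2 .
$$
Together with the weak convergence, this proves both assertions. $\square$

With $\lambda_r=0$ the lemma applies to $u_r$ and $u_r^*$. We denote their limits by $u_\infty$ and $u_\infty^*$.

### 4.2 Second derivatives of the output

Let $\varphi,\varphi'$ be continuous scalar functions with disjoint supports. Replace $g$ by $g+(s\varphi+t\varphi')I$ in $A_r$, and let $\mathcal B_r(g;\varphi,\varphi')$ be the derivative $\partial_s\partial_t$ of $\int f^*u_r$ at $s=t=0$. We extend it bilinearly to complex functions.

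Put $A_r'=A_r-e^{-r}a_*I$, and define $v[\varphi',w]\in V$ by
$$
(v[\varphi',w],\psi)_r=\int\varphi'A_r'\nabla w\cdot\nabla\psi\qquad\forall\psi\in V .
$$
The derivative in $s$ is $-\int\varphi A_r'\nabla u_r\cdot\nabla u_r^*$, and $\partial_tu_r=-v[\varphi',u_r]$. Therefore
$$
\mathcal B_r=\int\varphi A_r'\nabla u_r^*\cdot\nabla v[\varphi',u_r]+\int\varphi A_r'\nabla u_r\cdot\nabla v[\varphi',u_r^*].\tag{4.5}
$$
As $0\le A_r'\le A_r$, Lemma 4.1 gives
$$
|\mathcal B_r(g;\varphi,\varphi')|\le Ce^{C\|g\|_X}\|\varphi\|_\infty\|\varphi'\|_\infty.\tag{4.6}
$$
If $g_r\to g$, then (4.2) and Lemma 4.2 give
$$
\int\varphi A_r'\nabla u_r\cdot\nabla\psi=\int\varphi\,a_\infty\,\partial_1u_\infty\;b\cdot\nabla\psi+o(1)\|\varphi\|_\infty\|\psi\|_r,\tag{4.7}
$$
and likewise for $u_r^*$.

We now test the second derivative at $g$ with oscillations that follow the field lines of a second field $\tilde g$. For real $\kappa,\kappa'\in C_c^\infty(D)$ with disjoint supports, let
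$$
\Theta_r(g,\tilde g)=\mathbb E_\lambda\,\mathcal B_r\big(g;\ \kappa e^{-i\lambda\cdot Z_{\tilde g}},\ \kappa'e^{i\lambda\cdot Z_{\tilde g}}\big),
$$
where $\lambda$ is uniformly distributed on $\{|\lambda|\le e^{r/4}\}$. For a ball $B$, let $\Delta_r(g,\tilde g)$ be the Lebesgue measure of
$$
\big\{(x,t):\ x\in B,\ |t|\le\operatorname{diam}B,\ |\Phi^g_t(x)-\Phi^{\tilde g}_t(x)|\le e^{-r/5}\big\}.
$$

**Proposition 4.3** *There are a ball $B$ with $\overline{3B}\subset D$, functions $\kappa\in C_c^\infty(B)$ and $\kappa'\in C_c^\infty(D\setminus\overline{3B})$, and constants $c_0,\varepsilon_1>0$, with the following properties.*

*(i) $\operatorname{Re}\Theta_r(g,g)\ge c_0$ whenever $\|g\|_X\le\varepsilon_1$ and $r$ is sufficiently large.*

*(ii) If $r\to\infty$ along a sequence, $g_r\to g$ in $X$, $\|\tilde g_r\|_X\le\varepsilon_1$ and $\Delta_r(g_r,\tilde g_r)\to0$, then $\Theta_r(g_r,\tilde g_r)\to0$.*

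*Proof.* (i) Let $g_r=\tilde g_r\to0$ and $|\lambda_r|\le e^{r/4}$. By (4.7), Lemma 4.2 applies to $v[\kappa'\Xi,u_r]$ with $F_0=0$ and $F_1=\kappa'a_\infty\partial_1u_\infty$. On a chord $\omega$, its limit $v$ satisfies
$$
a_\infty\partial_1v=\kappa'a_\infty\partial_1u_\infty-\frac1{R_\omega}\int_\omega\kappa'\partial_1u_\infty,\qquad R_\omega=\int_\omega a_\infty^{-1}.
$$
By (4.7) again, the first term of (4.5) tends to $\int\kappa a_\infty\partial_1u_\infty^*\,\partial_1v$. The second term is treated symmetrically. Since $\kappa\kappa'=0$ and the sequence $\lambda_r$ was arbitrary,
$$
\Theta_r(g_r,g_r)\to-\int_{\mathbb R^{d-1}}\sum_\omega\frac1{R_\omega}\iint_{\omega\times\omega}\kappa(s)\kappa'(t)\big[\partial_1u_\infty^*(s)\,\partial_1u_\infty(t)+\partial_1u_\infty(s)\,\partial_1u_\infty^*(t)\big]\,ds\,dt\,dx'.\tag{4.8}
$$
Here $\omega$ runs over the chords on the line with transverse coordinate $x'$.

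The right side of (4.8) is the integral of $\kappa\otimes\kappa'$ against a signed measure on $D\times D$. This measure is finite by the Cauchy–Schwarz inequality, and it does not charge the diagonal. On the chords of Assumption 2.2(c), both $\partial_1u_\infty$ and $\partial_1u_\infty^*$ are nonzero, and so is their symmetrized tensor product. Hence the measure is nonzero, and its support contains a point off the diagonal.

We choose $B$, $\kappa$ and $\kappa'$ near the two components of this point, so that the limit in (4.8) is a positive number $2c_0$. As (4.8) holds for every sequence $g_r\to0$, (i) follows.

(ii) We treat the first term of (4.5); the second is identical. Write $\Xi=e^{i\lambda\cdot Z_{\tilde g_r}}$ and $v=v[\kappa'\Xi,u_r]$. Then $\|v\|_r\le C$, and $(v,\psi)_r=0$ for $\psi$ supported in $2B$.

Given $\delta>0$, choose a real $q\in C_c^\infty(B)$ with $\|q-\kappa\partial_1u_\infty^*\|_{L^2}\le\delta$. By (4.7), the term equals
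$$
\int\bar\Xi\,q\,a_r\,b\cdot\nabla v+O(\delta)+o(1),\tag{4.9}
$$
uniformly in $\lambda$. Put
$$
\Psi(x)=\int_{-\infty}^0(\bar\Xi q)(\Phi^{g_r}_t(x))\,dt .
$$
Then $b\cdot\nabla\Psi=\bar\Xi q$, and $|\nabla\Psi|\le C_qe^{r/4}$ on $2B$. Let $\zeta\in C_c^\infty(2B)$ equal $1$ on $B$. The identity $(v,\zeta\Psi)_r=0$ and (4.2) give
$$
\int\bar\Xi\,q\,a_r\,b\cdot\nabla v=-\int\Psi\,(b\cdot\nabla\zeta)\,a_r\,b\cdot\nabla v+o(1).
$$
So the integral in (4.9) is at most $C\|\Psi\|_{L^2(2B)}+o(1)$ in modulus.

Let $\phi$ be the characteristic function of the uniform distribution on the unit ball of $\mathbb R^{d-1}$. Expanding $|\Psi|^2$ and changing variables along the flow, we find
$$
\mathbb E_\lambda\|\Psi\|_{L^2(2B)}^2\le C_q\int_B\int_{|t|\le\operatorname{diam}B}\Big|\phi\Big(e^{r/4}\big[Z_{\tilde g_r}(\Phi_t^{g_r}x)-Z_{\tilde g_r}(x)\big]\Big)\Big|\,dt\,dx .
$$
Now $Z_{\tilde g_r}(x)=Z_{\tilde g_r}(\Phi_t^{\tilde g_r}x)$, and the points $\Phi_t^{g_r}x$ and $\Phi_t^{\tilde g_r}x$ have the same first coordinate. For large $r$, the bracket therefore has modulus at least half their distance.

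Outside a set of measure $\Delta_r$, the argument of $\phi$ thus has modulus at least $\frac12e^{r/20}$. Since $|\phi|\le1$ and $\phi$ vanishes at infinity, the right side tends to zero. Letting $\delta\to0$ proves (ii). $\square$

## 5 Resampling of the Gaussian parameters

Let $y\sim\gamma$ and $0\le p\le1$. Independently of $y$, let $S\subset\mathbb N$ contain each index with probability $p$, independently. Let $y^{(p)}$ arise from $y$ by replacing the coordinates in $S$ with new independent standard Gaussians. Then $y^{(p)}\sim\gamma$, and $y^{(p)}$ is independent of $S$.

The operator $R_pv(y)=\mathbb E[v(y^{(p)})\,|\,y]$ is a contraction on $L^1(\gamma)$, and $R_pH_\nu=(1-p)^{|\nu|_0}H_\nu$.

### 5.1 Sums of functions of few variables

**Lemma 5.1** *For $m\ge2$ there are $p_0,\dots,p_m\in[m^{-2},1]$ and real $\omega_0,\dots,\omega_m$ with $\sum|\omega_i|\le5$, such that $v=\sum_i\omega_iR_{p_i}v$ whenever $\delta_m(v)=0$.*

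*Proof.* The map $p\mapsto R_pv$ is a polynomial of degree at most $m$, with value $v$ at $p=0$. We use Lagrange extrapolation to $0$ from the extremal points of the Chebyshev polynomial $T_m$, transplanted to $[m^{-2},1]$. The weights alternate in sign, so
$$
\sum_i|\omega_i|=T_m\Big(\frac{m^2+1}{m^2-1}\Big)=\cosh\Big(m\log\frac{m+1}{m-1}\Big)\le\cosh(2\log3)<5.\qquad\square
$$

**Lemma 5.2** *There is an absolute constant $\vartheta<1$ such that, for real $v\in L^4(\gamma)$ and all $m,N$,*
$$
\delta_m(v)^2\le E_N(v)^2+N\vartheta^m\|v\|_{L^4}^2 .
$$

*Proof.* For $k\ge1$ the function $|H_k|$ is not constant, so $\|H_k\|_{L^1}<1$. Moreover $\|H_k\|_{L^1}=O(k^{-1/4})$ by [10]. Hence $\vartheta=\sup_{k\ge1}\|H_k\|_{L^1}<1$. By Hölder's inequality,
$$
|v_\nu|\le\|v\|_{L^4}\|H_\nu\|_{L^{4/3}}\le\|v\|_{L^4}\|H_\nu\|_{L^1}^{1/2}\le\|v\|_{L^4}\,\vartheta^{|\nu|_0/2}.
$$
Given $\Lambda$ with $\#\Lambda\le N$, we apply this to those terms of $\delta_m(v)^2$ whose indices lie in $\Lambda$. $\square$

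### 5.2 Separation of field lines

**Proposition 5.3** *There is $\theta=\theta(d,\eta,n)>0$ with the following property. Fix $M>0$, a point $x$ and $t\ne0$, such that the segment $[x,x+te_1]$ lies in $D$. Put $\tilde g=\sigma G(y)$ and $g=\sigma G(y^{(p)})$. Then*
$$
\mathbb P\big(\|g\|_X\le M,\ \|\tilde g\|_X\le M,\ |\Phi_t^g(x)-\Phi_t^{\tilde g}(x)|\le e^{-r/5}\big)\to0\qquad(r\to\infty),
$$
*uniformly in $p\in[e^{-\theta r},1]$ and in the representation.*

*Proof.* We take $t>0$; the other case is the same. Constants may depend on $M,x,t$, and $r$ is large. Set
$$
\varkappa=\frac1{4n(n+1)},\qquad L=\lceil e^{2\theta r}\rceil,\qquad\tau=L^{-2/\varkappa},\qquad\tau_1=\frac{\tau^2}{8L^2},
$$
where $\theta$ is chosen so that
$$
2\theta\,(2+4/\varkappa)(d+1+1/\eta)<1/5.\tag{5.1}
$$

Let $\Gamma_M=\{z\in\Gamma:\|\sigma G(z)\|_X\le M\}$. For $z\in\Gamma_M$, let $b_z$ be the vector field associated with $\sigma G(z)$, and let $x_z(s)$, $0\le s\le t$, be its field line starting at $x$. This line stays in $D$.

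Put $F(z)=\pi_0\cdot x_z(t)$. Let $\pi_z$ solve $\dot\pi_z=-Db_z(x_z)^T\pi_z$ with $\pi_z(t)=\pi_0$, and define
$$
\xi_z[k]=\int_0^t\pi_z(s)\cdot\beta'\big(\sigma G(z)(x_z(s))/r\big)\big[k(x_z(s))\big]\,ds,\qquad\xi(z)=(\xi_z[\psi_j])_{j\ge1}.
$$
Then $|\xi_z[k]|\le C\|k\|_\infty$. By (2.2), $|\xi(z)|\le C$ and $\xi_z[G(h)]=\xi(z)\cdot h$ for $h\in\ell^2$.

Let $z,z'\in\Gamma_M$, $k=G(z')-G(z)$ and $\epsilon=\|k\|_X/r$. By Gronwall's lemma, $w=x_{z'}-x_z$ is $O(\epsilon)$. Taylor's formula gives $\dot w=Db_z\,w+(\sigma/r)\beta'[k]+O(\epsilon^{1+\eta})$ along $x_z$. Pairing with $\pi_z$ and integrating, we obtain
$$
F(z')-F(z)=\frac\sigma r\,\xi_z[k]+O(\epsilon^{1+\eta}).\tag{5.2}
$$

*Step 1: a small ball estimate.* We claim that, for every $v\in\ell^2$,
$$
\gamma\{z\in\Gamma_M:|\xi(z)-v|\le\tau\}\le e^{-L^2}.\tag{5.3}
$$
Fix an element $\bar z$ of this set, and let $z$ be any other. Let $4\rho=\max_s|x_z(s)-x_{\bar z}(s)|$, attained at $s_0$. Note that $\rho=O(1/r)$.

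If $\rho>0$, choose a smooth $\varphi\ge0$ which equals $1$ on the ball of radius $\rho$ about $x_z(s_0)$, is supported in the ball of radius $2\rho$, and satisfies $\|\varphi\|_{C^n}\le C\rho^{-n}$. Both lines have transverse speed at most $1/2$. So $x_{\bar z}$ misses the support of $\varphi$, while $x_z$ spends time at least $\rho/2$ in the smaller ball. Since $\pi_z\cdot\beta'[G_1]=|\pi_0|^2+O(1/r)$,
$$
c\rho\le(\xi_z-\xi_{\bar z})[\varphi G_1]\le2\tau\,|h(\varphi G_1)|\le C\tau\rho^{-n}.
$$
Thus $\rho\le C\tau^{1/(n+1)}$. Both lines have bounded second derivatives. By Landau's interpolation inequality, their velocities differ by at most $C\tau^{1/(2n+2)}=CL^{-4n}$. It follows that
$$
|b_z(x_{\bar z}(s))-\dot x_{\bar z}(s)|\le CL^{-4n},\qquad0\le s\le t.\tag{5.4}
$$

Take $s_i=it/L^2$ for $1\le i\le L^2$. Let $m_i$ be the component of the vector $k_0$ from (4.1) orthogonal to $\dot x_{\bar z}(s_i)$, and put
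$$
Y_i(k)=m_i\cdot k(x_{\bar z}(s_i))\,\dot x_{\bar z}(s_i).
$$
The vector $b_z$ is an eigenvector of $G_0+\sigma G(z)/r$. Therefore (5.4) gives $|Y_i(G_0+\sigma G(z)/r)|\le CL^{-4n}$. So each of the Gaussian variables $Y_i(G(z))$ lies in a fixed interval of length $CrL^{-4n}$.

Now $Y_i(G_1)=|k_0|^2+O(1/r)$, and the points $x_{\bar z}(s_i)$ are $t/L^2$-separated. Bump functions multiplied by $G_1$ therefore give fields $k_i$ with $Y_j(k_i)=\delta_{ij}$ and $|h(k_i)|\le CL^{2n}$.

The conditional standard deviation of $Y_i(G(z))$, given the other variables, is the distance in $\ell^2$ of its coefficient vector from the span of theirs. This distance is at least $1/|h(k_i)|$. The probability in (5.3) is consequently at most $(CrL^{-2n})^{L^2}\le e^{-L^2}$.

*Step 2: $\xi(z)$ is unlikely to be sparse.* Let $\Gamma'$ consist of those $z\in\Gamma_M$ for which $\xi(z)$ lies within $\tau/2$ of a vector with at most $L$ nonzero entries. For such $z$, round the $L$ entries of largest modulus towards zero to multiples of $\tau/(2\sqrt L)$, and set the others to zero. This gives a vector $v$ with $|\xi(z)-v|\le\tau$.

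If $v_j\ne0$, then $\|\psi_j\|_\infty\ge c\tau/\sqrt L$. Lipschitz continuity gives, for $k\in X$,
$$
\|k\|_\infty^{d+2}\le C\|k\|_{L^2(Q)}^2\|k\|_X^d.\tag{5.5}
$$
Moreover $\|\psi_j\|_X\le C$ and $\sum_j\|\psi_j\|_{L^2(Q)}^2=\mathbb E\|G\|_{L^2(Q)}^2$. So at most $L^C$ indices $j$ can occur, and each entry takes at most $L^C$ values. There are at most $L^{CL}$ possible vectors $v$. By (5.3),
$$
\gamma(\Gamma')\le L^{CL}e^{-L^2}\to0.
$$

*Step 3: resampling meets $\xi(z)$.* Let $z\in\Gamma_M\setminus\Gamma'$. Order the nonzero entries of $\xi(z)$ by decreasing modulus, and split them into $L$ classes according to their position modulo $L$. Each class has squared norm at least $\tau^2/(4L)$.

The fraction of this squared norm carried by the indices in $S$ lies in $[0,1]$ and has mean $p$. It is therefore at least $p/2$ with probability at least $p/2$. The classes are independent and $p\ge L^{-1/2}$. Writing $\xi(z)_S$ for the restriction to $S$, we get
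$$
\mathbb P_S\big(|\xi(z)_S|^2<\tau_1\big)\le(1-p/2)^L\le e^{-\sqrt L/2}.
$$
Since $y^{(p)}$ is independent of $S$, Steps 2 and 3 show that the event
$$
\{y^{(p)}\in\Gamma_M,\ |\xi(y^{(p)})_S|^2<\tau_1\}
$$
has probability tending to zero.

*Step 4: anticoncentration.* Condition on $S$ and on $y\in\Gamma_M$. It remains to bound the probability that $z=y^{(p)}$ satisfies
$$
z\in\Gamma_M,\qquad|\xi(z)_S|^2\ge\tau_1,\qquad|F(z)-F(y)|\le Ce^{-r/5}.\tag{5.6}
$$
For such $z$, the field $k=G(\xi(z)_S)$ has $\|k\|_X\le C$ and $\xi_z[k]\ge\tau_1$. Hence $\|k\|_\infty\ge c\tau_1$. So some matrix entry of $k$ has modulus at least $c\tau_1$ at a point of a fixed net in $Q$ with $O(\tau_1^{-d})$ points.

Each such entry is the scalar product of $\xi(z)$ with a vector which is supported in $S$, has norm at most $C$, and does not depend on $z$. We thus have $O(\tau_1^{-d})$ unit vectors $h$ supported in $S$, such that every $z$ in (5.6) satisfies $|\xi(z)\cdot h|\ge c\tau_1$ for one of them.

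Fix one such $h$. If both $z$ and $z+sh$ satisfy this inequality and (5.6), then (5.2) gives
$$
c\tau_1|s|\le Cre^{-r/5}+C|s|^{1+\eta}.
$$
Hence either $|s|\le t_1:=Cre^{-r/5}/\tau_1$ or $|s|\ge t_2:=c\tau_1^{1/\eta}$.

On each line in direction $h$, the points in question therefore meet every interval of length $t_2/2$ in a set of diameter at most $t_1$. Their one-dimensional Gaussian measure is at most $Ct_1/t_2$. By Fubini's theorem and summation over $h$, the probability of (5.6) is at most
$$
C\,r\,e^{-r/5}\,\tau_1^{-(d+1+1/\eta)} .
$$
This tends to zero by (5.1). $\square$

## 6 Best N-term approximation

### 6.1 Upper bounds

**Proposition 6.1** *Under Assumption 2.1 there is $c_*>0$, depending only on the law of $G$, such that for every $\sigma>0$ and all sufficiently large $m$,*
$$
\delta_m(u)\le\Big(\sum_{|\nu|>m}\|u_\nu\|_V^2\Big)^{1/2}\le\exp\big(-c_*\sigma^{-2}(\log m)^2\big).
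$$
*In the Karhunen–Loève representation on $Q$, for all sufficiently large $N$,*
$$
E_N(u)\le\exp\big(-c_*\sigma^{-2}(\log\log N)^2\big).
$$

*Proof.* By (3.1) and Proposition 3.1, the sum is at most $(m/2)^{-k}e^{C_1\sigma^2k^2}$ for large $k\le m/2$. The choice $k=\lfloor\log(m/2)/(2C_1\sigma^2)\rfloor$ proves the first claim.

Let $G_{>l}=\sum_{j>l}y_j\psi_j$. The Karhunen–Loève expansion is optimal in $L^2(Q)$, so comparison with piecewise constants gives $\mathbb E\|G_{>l}\|_{L^2(Q)}^2\le Cl^{-2/d}$. Jensen's inequality gives $\mathbb E\|G_{>l}\|_X^2\le\mathbb E\|G\|_X^2$. From (3.2), (5.5) and Hölder's inequality,
$$
\sum_{j>l}\mathbb E\|\partial_ju\|_V^2\le C\,\mathbb E\|G_{>l}\|_\infty^2\le Cl^{-4/(d(d+2))}.
$$
By (3.1), this bounds the contribution of all $\nu$ not supported in $\{1,\dots,l\}$.

Take $m=\lfloor\sqrt{\log N}\rfloor$ and $l=2^m$. At most $(l+1)^m\le N$ indices are supported in $\{1,\dots,l\}$ and have $|\nu|\le m$. Retaining them proves the second claim, after decreasing $c_*$. $\square$

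### 6.2 Lower bounds

**Theorem 6.2** *Under Assumptions 2.1 and 2.2 there is a constant $C_*$, independent of $\sigma$, with the following property. For every $\sigma>0$ there are $m_0,N_0$ such that, in every representation of $G$,*
$$
\delta_m(J)\ge\exp\big(-C_*\sigma^{-2}(\log m)^2\big)\qquad(m\ge m_0),\tag{6.1}
$$
$$
E_N(J)\ge\exp\big(-C_*\sigma^{-2}(\log\log N)^2\big)\qquad(N\ge N_0).\tag{6.2}
$$

*Proof.* Put $r=(2/\theta)\log m$. The nodes of Lemma 5.1 then lie in $[e^{-\theta r},1]$. Regard $G_0$ as a constant field and put $h_r=(r/\sigma)h(G_0)$. At the parameter $y+h_r$ the coefficient is $e^rA_r$, with $g=\sigma G(y)$. Hence
$$
J(y+h_r)=e^{-r}\int f^*u_r .
$$
We construct a linear functional which annihilates the shifted Hessians of sums of functions of $m$ variables, but not that of $J$.

Let $\tilde g=\sigma G(y)$, and let $\Omega$ be the event $\|\tilde g\|_X\le\varepsilon_1$. It has positive probability, since a centered Gaussian measure on a separable Banach space charges every ball about $0$. On $\Omega$, let $\varphi_\lambda$ and $\varphi_\lambda'$ be the mollifications, at scale $e^{-r}$, of $\kappa e^{-i\lambda\cdot Z_{\tilde g}}$ and $\kappa'e^{i\lambda\cdot Z_{\tilde g}}$. The mollification errors are $O(e^{-3r/4})$ uniformly, the $C^n$ norms are $O(e^{nr})$, and the supports remain disjoint. Define
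$$
\mathcal T(y)=1_\Omega\,e^r\sigma^{-2}\,\mathbb E_\lambda\big[h(\varphi_\lambda I)\otimes h(\varphi_\lambda'I)\big].
$$
By (2.2), its Hilbert–Schmidt norm is at most $Ce^{(2n+1)r}$. Let $\langle\cdot,\cdot\rangle$ be the bilinear pairing of such tensors. For $z\in\Gamma$ and $g=\sigma G(z)$, (4.6) gives
$$
\langle D^2J(z+h_r),\mathcal T(y)\rangle=1_\Omega\Big(\Theta_r(g,\tilde g)+O\big(e^{-3r/4}e^{C\|g\|_X}\big)\Big).\tag{6.3}
$$

For integrable tensor-valued $P$, put
$$
\mathcal L(P)=\mathbb E\langle P(y),\mathcal T(y)\rangle-\sum_{i=0}^m\omega_i\,\mathbb E\langle P(y^{(p_i)}),\mathcal T(y)\rangle .
$$
Then $|\mathcal L(P)|\le Ce^{(2n+1)r}\|P\|_{L^1(\gamma)}$. We claim that, for large $m$,
$$
\big|\mathcal L\big(D^2J(\cdot+h_r)\big)\big|\ge\tfrac12c_0\,\gamma(\Omega).\tag{6.4}
$$

By (6.3) and Proposition 4.3(i), the first expectation has real part at least $c_0\gamma(\Omega)-o(1)$. Since $\sum|\omega_i|\le5$, it suffices to show that
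$$
\mathbb E\,1_\Omega|\Theta_r(g,\tilde g)|\to0\quad\text{for }g=\sigma G(y^{(p)}),
$$
uniformly in $p\in[e^{-\theta r},1]$ and in the representation.

Let $\varepsilon>0$. The law of $g$ is a fixed Gaussian measure on $X$. By (4.6), Fernique's theorem and tightness, there is a compact set $\mathcal K\subset X$ such that the event $g\notin\mathcal K$ contributes at most $\varepsilon$.

By Proposition 4.3(ii) and compactness, there is $\delta>0$ such that $|\Theta_r(g,\tilde g)|\le\varepsilon$ whenever $r$ is large, $g\in\mathcal K$, $\|\tilde g\|_X\le\varepsilon_1$ and $\Delta_r(g,\tilde g)\le\delta$.

The segments in the definition of $\Delta_r$ lie in $\overline{3B}\subset D$. So Proposition 5.3 and dominated convergence give $\mathbb E[1_\Omega1_{g\in\mathcal K}\Delta_r]\to0$, along any sequence of admissible $p$ and of representations. Since $\Theta_r$ is bounded on $\Omega\cap\{g\in\mathcal K\}$, the part of this event where $\Delta_r>\delta$ contributes $o(1)$. This proves (6.4).

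Now let $w=\sum_{|\nu|_0\le m}J_\nu H_\nu$. The Cameron–Martin formula gives
$$
\|P(\cdot+h_r)\|_{L^1(\gamma)}\le e^{|h_r|^2/2}\|P\|_{L^2(\gamma)}.\tag{6.5}
$$
If $|\nu|_0\le m$, the entries of $D^2H_\nu(\cdot+h_r)$ are polynomials in at most $m$ variables. By Lemma 5.1, $\mathcal L$ annihilates this tensor. The series for $D^2w$ converges in $L^2(\gamma)$ by Proposition 3.1. Hence (6.5) implies $\mathcal L(D^2w(\cdot+h_r))=0$.

Combining this with (6.4) and (6.5), we obtain
$$
c\le e^{(2n+1)r+|h_r|^2/2}\,\|D^2(J-w)\|_{L^2(\gamma)}.
$$
On the other hand, by the Cauchy–Schwarz inequality and Proposition 3.1,
$$
\|D^2(J-w)\|_{L^2(\gamma)}^2\le\sum_{|\nu|_0>m}|\nu|^2J_\nu^2\le\delta_m(J)\Big(\sum_\nu|\nu|^4J_\nu^2\Big)^{1/2}\le C\delta_m(J).
$$
Therefore
$$
\delta_m(J)\ge c\exp\big(-(4n+2)r-\sigma^{-2}r^2\|G_0\|_{\mathcal H}^2\big),
$$
which proves (6.1).

For (6.2), apply Lemma 5.2 with $m=\lceil2\log N/\log(1/\vartheta)\rceil$. It gives $E_N(J)^2\ge\delta_m(J)^2-C/N$. By (6.1), the last term is negligible for large $N$. Enlarging $C_*$ completes the proof. $\square$

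### 6.3 Best N-term convergence rates

**Theorem 6.3** *Let $d\in\{2,3\}$, $I\in\mathfrak g\subset\mathrm{Sym}(d)$, $0\ne f\in L^2(D)$ and $\sigma>0$. Let $G$ be a $\mathfrak g$-valued Matérn field of smoothness $\alpha>1$.*

*(i) If $\mathfrak g$ is commutative, there is a representation in which $E_N(u)=O(N^{-s})$ for every $s<\alpha/d$.*

*(ii) If $\mathfrak g$ is not commutative, there are $0<c_*\le C_*$, independent of $\sigma$, such that for all sufficiently large $N$,*
$$
\exp\big(-C_*\sigma^{-2}(\log\log N)^2\big)\le\inf_{(\psi_j)}E_N(u)\le\exp\big(-c_*\sigma^{-2}(\log\log N)^2\big).
$$
*The infimum runs over all representations. The same bounds hold for $J$ whenever $f^*\in L^2(D)$ and $ff^*\not\equiv0$.*

*Assertion (ii) holds for every field satisfying Assumption 2.1. For $\mathfrak g=\mathrm{Sym}(d)$ it holds in every dimension $d\ge2$, and, if $D$ is also convex, for every nonzero $f^*\in L^2(D)$.*

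*Proof.* Part (i) is Proposition 3.2. For (ii) we combine Lemma 2.3, Theorem 6.2 and Proposition 6.1 with $E_N(J)\le CE_N(u)$. For the lower bound on $u$ we take $f^*=f$. Constant factors are absorbed by adjusting $c_*$ and $C_*$. $\square$

**Corollary 6.4** *Under Assumptions 2.1 and 2.2, the following hold in every representation.*

*(i) The sequence $(\|u_\nu\|_V)_\nu$ belongs to $\ell^p(\mathcal F)$ for no $p<2$.*

*(ii) Let $\phi_{j,k}$ be univariate functions, square integrable for the standard Gaussian measure, with $\phi_{j,0}=1$. Let $\Lambda$ be downward closed with $\#\Lambda\le N$. If $N$ is sufficiently large, then for all $v_\nu\in V$,*
$$
\Big\|u-\sum_{\nu\in\Lambda}v_\nu\prod_j\phi_{j,\nu_j}(y_j)\Big\|_{L^2(\gamma;L^2(D))}\ge\exp\big(-C(\log\log N)^2\big).
$$

*Proof.* By Stechkin's lemma, $p$-summability would give an algebraic rate, contrary to (6.2). In (ii), every $\nu\in\Lambda$ satisfies $2^{|\nu|_0}\le N$. We pair with $f^*$ and apply (6.1) with $m=\lfloor\log_2N\rfloor$. $\square$

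Part (ii) covers stochastic Galerkin and least squares approximations on downward closed sets, including those in the rescaled Hermite basis of [9]. It also covers Smolyak interpolants whose lowest univariate level is constant.

## 7 Concluding Remarks

The loss of sparsity is caused by the solution map. The power series of the exponential gives $\|\partial^\nu e^{\sigma G}\|_\infty\le e^{\sigma\|G\|_\infty}\prod_j(\sigma\|\psi_j\|_\infty)^{\nu_j}$. So the Hermite coefficients of $A$ itself are $p$-summable whenever $(\|\psi_j\|_\infty)_j$ is. Trigonometric expansions on a cube containing $Q$, with sufficiently fast algebraic decay, satisfy Assumption 2.1. They also satisfy the decay conditions of [9, Assumptions 4.1 and 5.3] for any prescribed $p\le1$. The $N$-term rates of [9] therefore do not extend to matrix-valued $\psi_j$ for any $p$.

Random principal axes alone do not cause the loss. For $A=\varepsilon I+LL^T$, with $\varepsilon>0$ and a Matérn matrix field $L$, coercivity persists while $|\operatorname{Im}L|^2\le\varepsilon/2$. The proof of Proposition 3.2 then gives algebraic rates. The choice between an exponential and a square-type model of the tensor (cf. [14]) can thus decide whether sparse chaos expansions converge algebraically.

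We finally note the limits of these results. The bounds are asymptotic, and for small $\sigma$ the obstruction may be visible only at very high accuracy. They concern mean square approximation, and give no lower bound for quadrature. Assumption 2.1 excludes Matérn fields with $\alpha\le1$ and analytic covariances. We do not treat spaces $\mathfrak g$ without the identity, and for $d\ge4$ the classification of general $\mathfrak g$ remains open.
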